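\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Convergence of two-timescale gradient descent ascent dynamics: a short proof from one Gaussian identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An and Lu proved that two-timescale mean-field gradient descent-ascent (GDA) converges exponentially in the Wasserstein-1 distance for weakly interacting, locally nonconvex-nonconcave games. We give a short proof of their theorem, with the same prefactor and under weaker hypotheses. It uses an explicit cost function, an identity for two Gaussian measures, and Taylor's formula. No coupled process is constructed. We also obtain their theorem on quadratic games from a single Lyapunov function that works for all learning rate ratios.
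\end{abstract}

\section{Introduction}
Gradient descent-ascent is the basic first-order method for the min-max problem
\[
\min_{x}\max_{y}K(x,y).
\]
In its two-timescale version, the second player learns $\eta$ times as fast as the first. When $K$ is not convex-concave, a saddle point need not exist. One then passes to mixed strategies and adds an entropy penalty \cite{DJMRB}, which turns GDA into a pair of interacting Langevin diffusions.

Convergence of this mean-field dynamics to the mixed Nash equilibrium (MNE) is known on compact domains when the timescales are far apart \cite{MY,Lu}, and for initial data near the equilibrium \cite{SSMC,WC}. It can fail when the interaction is strong and the noise is weak \cite{MP}. For weak interaction, An and Lu \cite[Theorem 5.1]{AL} obtained global exponential convergence at a finite ratio $\eta$, assuming convexity-concavity only at large distances.

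Their proof follows Eberle \cite{Eberle} and has two technical components. First, two solutions have different drifts, so they separate again after meeting. This is handled by interpolating between reflection and synchronous coupling in a layer of width $\delta$, estimating the resulting errors, and letting $\delta\to0$. Second, a concave distance is built from nested integrals and two auxiliary radii, all of which must then be estimated. We ask:
\begin{center}
\textit{Can the theorem be proved, with its stated constants, without either construction?}
\end{center}
We show that it can.

\subsection{Our contributions}
\begin{itemize}
\item In the finite-dimensional setting, we prove \cite[Theorem 3.1]{AL} by adding one cross term to the energy (Theorem \ref{thm:quad}). Projections and resolvents are not needed, and small and large $\eta$ are treated together.
\item In the mean-field setting, our main subject, we prove \cite[Theorem 5.1]{AL} by differentiating a transport distance at a fixed time (Theorem \ref{thm:main}). The cost is extended to an \emph{odd} function, which lets one Taylor expansion treat coinciding and distinct particles alike. The cost is given by a one-line formula, and its differential inequality is checked in two lines. The restriction in \cite{AL} on the radius of nonconvexity turns out to be unnecessary.
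\end{itemize}

\subsection{Related works}
\paragraph{Hypocoercivity.} Correcting an energy by a cross term is a standard device \cite{VillaniH}. The correction in \cite{AL} is modeled on \cite{DMS}; ours is a simpler one of the same kind.

\paragraph{Coupling methods.} Reflection coupling of diffusions goes back to \cite{LR}. Its regularized version \cite{Eberle} was applied to McKean--Vlasov equations in \cite{EGZ,LWZ}, and a contraction theorem for games based on reflection appears in \cite{CKR}. We take from \cite{Eberle} the weight $\varphi$ and the product form of the derivative of the cost, and from \cite{Eberle,AL} the weighted sum over components. The idea of bounding the generator applied to the cost $f$ by a multiple of $-r$, instead of $-f(r)$, is that of Liu, Wu and Zhang \cite{LWZ}. They solve the corresponding Poisson equation exactly and keep the regularized coupling.

\paragraph{Estimates on the marginals.} The Gaussian coupling in Claim \ref{claim:gauss} is the classical mirror coupling \cite{LR,HS}, which Eberle and Majka \cite{EM} used for Euler schemes with a fixed step size. Its dual is the comparison of moduli of continuity with a one-dimensional equation \cite{AC}; see \cite{Porretta} for related maximum principle arguments. Time derivatives of transport distances between Markov processes are studied in \cite{ACJ}. Our contribution is to combine the Gaussian identity, used for one infinitesimal step, with an elementary cost.

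\paragraph{Organization} Section \ref{sec:setup} fixes notation and describes the results. Section \ref{sec:quad} treats quadratic games. Section \ref{sec:mf}, which is independent of it, proves the mean-field theorem. Appendix \ref{app} shows that the existence of the MNE follows as well.

\section{Setup and main results}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $u^+=\max\{u,0\}$. The upper right Dini derivative is denoted by $D^+$. For probability measures with finite first moments, let
\[
W_f(\mu,\nu)=\min\big\{\E f(\|X-X'\|):\ X\sim\mu,\ X'\sim\nu\big\}.
\]
If $f$ is continuous, concave and strictly increasing on $[0,\infty)$ with $f(0)=0$, then the minimum is attained and $W_f$ is a metric \cite[Chapters 4 and 6]{VillaniOT}. The choice $f(r)=r$ gives $W_1$.

\subsection{Finite dimensional quadratic games}
For $K(x,y)=\frac12x^\top Qx+x^\top Py-\frac12y^\top Ry$, the two-timescale GDA is
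\begin{equation}\label{eq:ode}
\dot x=-Qx-Py,\qquad \dot y=\eta\,(P^\top x-Ry).
\end{equation}
Theorem \ref{thm:quad} states that $\phi=(\sqrt\eta\,x,y)$ decays exponentially, with a rate at least proportional to $\min\{1,\eta\}$.

\subsection{Infinite dimensional continuous games}
As in the proof in \cite[Section 5]{AL}, the strategy spaces are Euclidean: $x\in\R^n$ and $y\in\R^m$. At inverse temperature $\beta>0$, the mean-field GDA is the evolution of $p_t=\mathrm{Law}(X_t)$ and $q_t=\mathrm{Law}(Y_t)$ under
\begin{equation}\label{eq:sde}
\begin{aligned}
dX_t&=b^1_t(X_t)\,dt+\sqrt{2/\beta}\,dB^1_t, & b^1_t(x)&=-\int\nabla_xK(x,y)\,q_t(dy),\\
dY_t&=\eta\, b^2_t(Y_t)\,dt+\sqrt{2\eta/\beta}\,dB^2_t,\qquad & b^2_t(y)&=\int\nabla_yK(x,y)\,p_t(dx),
\end{aligned}
\end{equation}
where $B^1,B^2$ are independent Brownian motions. Initial laws have finite first moments; otherwise the bound we seek is vacuous. When $\nabla K$ is Lipschitz, the usual Picard iteration gives a unique solution. It is continuous in time in $L^1$, and its laws depend continuously in $W_1$ on the initial laws. The MNE is characterized by
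\begin{equation}\label{eq:mne}
p^*(x)\propto e^{-\beta\int K(x,y)\,q^*(dy)},\qquad q^*(y)\propto e^{\beta\int K(x,y)\,p^*(dx)},
\end{equation}
so it is a stationary solution of \eqref{eq:sde}.

The distance between two pairs of measures means the $W_1$ distance between the product measures. The product space may carry either the Euclidean norm or the norm $\|x\|+\|y\|$. We use only the following comparison, which holds for both:
\begin{equation}\label{eq:pairs}
\tfrac1{\sqrt2}\big(W_1(p,\tilde p)+W_1(q,\tilde q)\big)\le W_1((p,q),(\tilde p,\tilde q))\le W_1(p,\tilde p)+W_1(q,\tilde q).
\end{equation}
Theorem \ref{thm:main} states that, for weak interaction, $(p_t,q_t)$ converges exponentially to $(p^*,q^*)$ in this distance.

\section{Convergence of quadratic zero-sum games}\label{sec:quad}
\begin{assumption}\label{as:quad}
The matrices $Q,R$ are symmetric positive semidefinite. Either $Q$ and $R+P^\top P$ are positive definite, or $R$ and $Q+PP^\top$ are positive definite.
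\end{assumption}
This follows from Assumptions 2 and 3 of \cite{AL}, whose coercivity constants are understood to be positive. Those assumptions make $Q$ and $R$ semidefinite, at least one of them definite, and $P^\top P$ and $PP^\top$ definite.

\begin{thm}\label{thm:quad}
Under Assumption \ref{as:quad}, there is an explicit $\Lambda>0$, depending only on $P,Q,R$, such that for all $\eta>0$ and $t\ge0$,
\[
\|\phi(t)\|^2\le 2e^{-\Lambda\min\{1,\eta\}t}\|\phi(0)\|^2.
\]
In the time variable $s=\sqrt\eta\,t$ of \cite[Theorem 3.1]{AL}, the exponent is $-\Lambda\min\{\sqrt\eta,1/\sqrt\eta\}s$.
\end{thm}
\begin{proof}
The substitution $(x,y,Q,R,P,\eta,t)\mapsto(y,x,R,Q,-P^\top,1/\eta,\eta t)$ preserves \eqref{eq:ode} and the conclusion. We may therefore assume the first alternative in Assumption \ref{as:quad}. Set
\[
\tau=\min\{1,\eta\},\qquad M=\|Q\|+\|R\|+\frac{3\|P\|^2}{\lambda_{\min}(Q)},\qquad H=\|\phi\|^2+\frac{2\tau}{M}\langle x,Py\rangle.
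\]
Since $\tau\le\sqrt\eta$ and $M\ge3\|P\|$, we have $\frac23\|\phi\|^2\le H\le\frac43\|\phi\|^2$. Put $G=x^\top Qx+y^\top Ry$. Then $\frac{d}{dt}\|\phi\|^2=-2\eta G$, and Young's inequality gives
\[
2\frac{d}{dt}\langle x,Py\rangle\le-\|Py\|^2+\|Qx\|^2+3\eta\|P^\top x\|^2+\eta\|Ry\|^2\le-\|Py\|^2+M\max\{1,\eta\}G.
\]
Let $\mu=\min\{\lambda_{\min}(Q),\lambda_{\min}(R+P^\top P/M)\}>0$. As $\tau\max\{1,\eta\}=\eta$, we obtain
\[
\dot H\le-\eta G-\frac\tau M\|Py\|^2\le-\tau\mu\|\phi\|^2\le-\tfrac34\tau\mu H.
\]
The theorem follows with $\Lambda=3\mu/4$.
\end{proof}

\section{Convergence of the continuous game}\label{sec:mf}
From now on $R>0$ denotes a radius. We need only the following part of \cite[Assumption 5]{AL}.
\begin{assumption}\label{as:K}
There are positive constants $\kappa_x,\kappa_y,l_X,l_Y,L_X,L_Y$ such that, for all $x,x',y,y'$,
\begin{equation}\label{eq:convex}
\begin{aligned}
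\langle\nabla_xK(x,y)-\nabla_xK(x',y),x-x'\rangle&\ge\kappa_x\|x-x'\|^2&&\text{if }\|x-x'\|\ge R,\\
\langle\nabla_yK(x,y)-\nabla_yK(x,y'),y-y'\rangle&\le-\kappa_y\|y-y'\|^2&&\text{if }\|y-y'\|\ge R,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\nabla_xK(x,y)-\nabla_xK(x',y')\|&\le l_X\|x-x'\|+L_Y\|y-y'\|,\\
\|\nabla_yK(x,y)-\nabla_yK(x',y')\|&\le L_X\|x-x'\|+l_Y\|y-y'\|.
\end{aligned}
\end{equation}
\end{assumption}

Fix a solution $(p_t,q_t)$ of \eqref{eq:sde}, and write $\kappa_1=\kappa_x$, $\kappa_2=\kappa_y$. For $i=1,2$ and $r\ge0$, define
\[
k_i(r)=\sup_{t\ge0,\ z,\ \|\omega\|=1}\langle\omega,\,b^i_t(z+r\omega)-b^i_t(z)\rangle^+,\qquad
\varphi_i(r)=\exp\Big(-\frac\beta4\int_0^rk_i(s)\,ds\Big).
\]
In the notation of \cite{AL}, $k_1(r)=r\tilde\kappa_x(r)$ and $k_2(r)=r\tilde\kappa_y(r)$, so the $\varphi_i$ are exactly the weights used there. Each $k_i$ is Lipschitz, being a supremum of uniformly Lipschitz functions, and $k_i(0)=0$. Finally, let
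\begin{equation}\label{eq:lambda}
\lambda_i=\varphi_i(R)\min\Big\{\frac{4(2-\sqrt2)}{\beta R^2},\ \frac{\kappa_i}{\sqrt2}\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
Under Assumption \ref{as:K}, let $\gamma>0$ be such that
\begin{equation}\label{eq:cstar}
c_*:=\min\{\lambda_1-\gamma\eta L_X,\ \eta\lambda_2-L_Y/\gamma\}>0,
\end{equation}
and put $A=2\max\{\varphi_1(R)^{-1},\gamma^{-1}\varphi_2(R)^{-1}\}$. Then for every solution $(\tilde p_t,\tilde q_t)$ of \eqref{eq:sde}, in particular for $(p^*,q^*)$, and for all $t\geq0$,
\begin{equation}\label{eq:main}
W_1((p_t,q_t),(\tilde p_t,\tilde q_t))\le A\max\{1,\gamma\}\,e^{-c_*t}\,W_1((p_0,q_0),(\tilde p_0,\tilde q_0)).
\end{equation}
Condition \eqref{eq:cstar} holds whenever
\begin{equation}\label{eq:AL}
L_X\le\frac{c_1\varphi_1(R)}{2\gamma\eta}\quad\text{and}\quad L_Y\le\frac12c_2\gamma\eta\,\varphi_2(R),
\end{equation}
where
\[
c_i=\frac4\beta\Big(\frac{(e-1)R^2}{2}+\sqrt{\frac{8}{\beta\kappa_i}}\,Re^{\pi/4}+\frac{4}{\beta\kappa_i}\Big)^{-1}.
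\]
\end{thm}

\begin{remark}
Theorem 5.1 of \cite{AL} assumes \eqref{eq:AL} and an additional upper bound on $R$. It asserts \eqref{eq:main} for $(p^*,q^*)$ with some rate $0<c<\min\{c_1,\eta c_2\}$. It therefore follows by taking any positive $c<\min\{c_*,c_1,\eta c_2\}$.

An admissible $\gamma$ in \eqref{eq:cstar} exists exactly when $L_XL_Y<\lambda_1\lambda_2$. Taking $\gamma=\gamma_0/\eta$ with $L_Y/\lambda_2<\gamma_0<\lambda_1/L_X$ gives
\[
c_*\ge\min\{1,\eta\}\,\min\{\lambda_1-\gamma_0L_X,\ \lambda_2-L_Y/\gamma_0\},
\]
which is the dependence on $\eta$ described in \cite{AL}.
\end{remark}

\paragraph{Proof of Theorem \ref{thm:main}} Part 1 defines the cost, and Part 2 evaluates it on two Gaussians. Part 3 derives a differential inequality for each player, and Part 4 adds the two inequalities. Throughout, $a=4/\beta$, $w_1(t)=W_1(p_t,\tilde p_t)$ and $w_2(t)=W_1(q_t,\tilde q_t)$.

\paragraph{Part 1} Let $\theta=1-1/\sqrt2$, and let $f_i:\R\to\R$ be the odd $C^1$ function with
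\begin{equation}\label{eq:f}
f_i'(r)=\varphi_i(r)\big(1-\theta\min\{r^2/R^2,1\}\big),\qquad r\ge0.
\end{equation}
It is concave on $[0,\infty)$. By \eqref{eq:convex}, $k_i$ vanishes on $[R,\infty)$, and so
\begin{equation}\label{eq:equiv}
\frac{\varphi_i(R)}{\sqrt2}\le f_i'\le1,\qquad\text{hence}\qquad\frac{\varphi_i(R)}{\sqrt2}\,W_1\le W_{f_i}\le W_1.
\end{equation}
The function $f_i''$ is bounded and vanishes at $0$. It is continuous except for jumps at $\pm R$, where we define it as the mean of its one-sided limits. For $r=\|z-z'\|>0$, we have
\begin{equation}\label{eq:gen}
af_i''(r)+f_i'(r)\Big\langle\frac{z-z'}{r},\,b^i_t(z)-b^i_t(z')\Big\rangle\le-\lambda_ir.
\end{equation}
Indeed, for $r<R$ the left side is at most $af_i''+k_if_i'=-2a\theta\varphi_i(r)r/R^2\le-\lambda_ir$. For $r\ge R$ it is at most $-\kappa_i\varphi_i(R)r/\sqrt2\le-\lambda_ir$, by \eqref{eq:convex} and $f_i''\le0$.

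\paragraph{Part 2} Let $\xi$ be a standard real Gaussian variable, independent of everything else, and let $f=f_1$ or $f_2$.
\begin{claim}\label{claim:gauss}
For any points $z,z'$ and any $\sigma>0$, there is a coupling $(U,U')$ of $\mathcal N(z,\sigma^2I)$ and $\mathcal N(z',\sigma^2I)$, depending measurably on $(z,z')$, such that
\[
\E f(\|U-U'\|)=\E f(\|z-z'\|+2\sigma\xi).
\]
\end{claim}
\begin{proof}
If $z=z'$, take $U=U'$; both sides vanish because $f$ is odd. Otherwise let $g,g'$ be the two densities. Let $u$ be the signed distance to the hyperplane of points equidistant from $z$ and $z'$, with $u(z)>0$. Then $g>g'$ exactly where $u>0$, and reflection in this hyperplane exchanges $g$ with $g'$ and $u$ with $-u$.

Leave the common mass $\min\{g,g'\}$ in place, and reflect $(g-g')^+$ onto $(g'-g)^+$. Since $f$ is odd, the cost is
\[
\int_{u>0}f(2u)(g-g')=\int_{u>0}f(2u)\,g+\int_{u<0}f(2u)\,g=\int f(2u)\,g.
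\]
Under $g$, the variable $2u$ has the law of $\|z-z'\|+2\sigma\xi$.
\end{proof}

\paragraph{Part 3} We show that, for every $t\ge0$,
\begin{equation}\label{eq:dini}
D^+W_{f_1}(p_t,\tilde p_t)\le-\lambda_1w_1+L_Yw_2,\qquad
D^+W_{f_2}(q_t,\tilde q_t)\le\eta\,(-\lambda_2w_2+L_Xw_1).
\end{equation}
Fix $t$. Write $f=f_1$ and $b=b^1_t$, and let $\tilde b$ be the corresponding drift of the second solution. By \eqref{eq:lip}, $\|b-\tilde b\|_\infty\le L_Yw_2$.

Freezing the drift on $[t,t+h]$ replaces $X_{t+h}$ by $X_t+hb(X_t)+\sqrt{2/\beta}\,(B^1_{t+h}-B^1_t)$. The error in $L^1$ is at most
\[
\int_t^{t+h}\big(l_X\E\|X_s-X_t\|+L_Y\E\|Y_s-Y_t\|\big)\,ds=o(h).
\]
The same holds for the second solution. Since $W_f$ is a metric bounded by $W_1$, these replacements change $W_f(p_{t+h},\tilde p_{t+h})$ by $o(h)$.

Let $(X,\tilde X)$ be an optimal coupling for $W_f(p_t,\tilde p_t)$, and set
\[
Z=X-\tilde X,\qquad r=\|Z\|,\qquad v=b(X)-\tilde b(\tilde X).
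\]
Conditionally on $(X,\tilde X)$, apply Claim \ref{claim:gauss} with centers $X+hb(X)$ and $\tilde X+h\tilde b(\tilde X)$ and with $\sigma^2=2h/\beta$. This gives
\begin{equation}\label{eq:step}
W_f(p_{t+h},\tilde p_{t+h})-W_f(p_t,\tilde p_t)\le\E\big[f(\|Z+hv\|+\sqrt{2ah}\,\xi)-f(r)\big]+o(h).
\end{equation}
Let $\dot r$ be the right derivative of $\|Z+hv\|$ at $h=0$, and let $\E_\xi$ denote expectation over $\xi$ alone. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\lim_{h\downarrow0}\frac{\E_\xi f(\|Z+hv\|+\sqrt{2ah}\,\xi)-f(r)}{h}=f'(r)\,\dot r+af''(r).
\end{equation}
This includes $r=R$, where the two signs of $\xi$ produce the mean of the one-sided second derivatives. The quotient is bounded in absolute value by the integrable variable $\|v\|+a\|f''\|_\infty$.

The limit \eqref{eq:taylor} is at most $-\lambda_1r+L_Yw_2$. For $r>0$, this follows from \eqref{eq:gen}, the bounds $0\le f'\le1$, and
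\[
\dot r=\langle Z/r,v\rangle\le\langle Z/r,\,b(X)-b(\tilde X)\rangle+L_Yw_2.
\]
For $r=0$, it follows from $\dot r=\|v\|\le L_Yw_2$ and $f''(0)=0$.

Now divide \eqref{eq:step} by $h$, and use dominated convergence and $\E r\ge w_1$. This proves the first inequality in \eqref{eq:dini}. The frozen step of $Y$ has the same form with $\eta h$ in place of $h$, and $\|b^2_t-\tilde b^2_t\|_\infty\le L_Xw_1$, so the same argument proves the second.

\paragraph{Part 4} The function $V(t)=W_{f_1}(p_t,\tilde p_t)+\gamma W_{f_2}(q_t,\tilde q_t)$ is continuous. By \eqref{eq:dini} and \eqref{eq:equiv},
\[
D^+V\le-(\lambda_1-\gamma\eta L_X)\,w_1-(\eta\lambda_2-L_Y/\gamma)\,\gamma w_2\le-c_*V.
\]
Thus $V(t)\le e^{-c_*t}V(0)$. Using \eqref{eq:equiv} again, we get
\[
w_1(t)+w_2(t)\le\frac{A}{\sqrt2}\,V(t)\le\frac{A}{\sqrt2}\max\{1,\gamma\}\,e^{-c_*t}\big(w_1(0)+w_2(0)\big).
\]
Together with \eqref{eq:pairs}, this yields \eqref{eq:main}.

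It remains to compare the constants. Keep only the first, or only the last, of the three terms in the definition of $c_i$. Since $1/(e-1)<0.583<2-\sqrt2$, we find
\[
\frac{c_i\varphi_i(R)}{2}\le\varphi_i(R)\min\Big\{\frac{4}{(e-1)\beta R^2},\ \frac{\kappa_i}{2}\Big\}<\lambda_i.
\]
Hence \eqref{eq:AL} implies \eqref{eq:cstar}. \hfill$\Box$

\section{Discussion}
The regularized coupling in earlier proofs serves to follow two particles after they meet. Here an optimal coupling is chosen afresh at each time, so the particles never have to be followed. At zero distance the noise contributes nothing, because the cost is odd. The cost itself can be simple because the interaction terms in \eqref{eq:dini} are measured in $W_1$, so the linear bound \eqref{eq:gen} is enough to absorb them.

We have not optimized the rate $c_*$. The value of $\theta$ was chosen to give the prefactor of \cite{AL} for both norms on the product space. The contraction estimate does not use the gradient or zero-sum structure of the drifts, and we do not expect this argument to reach strongly interacting games.

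\appendix
\section{Existence of the equilibrium}\label{app}
The statement in \cite{AL} presupposes the MNE, and the proof above needs only its stationarity. For completeness, we note that its existence follows from \eqref{eq:main}.

Apply \eqref{eq:main} with $(\tilde p_t,\tilde q_t)=(p_{t+s},q_{t+s})$ for $0\le s\le1$, and sum a geometric series. This shows that $(p_t,q_t)$ is Cauchy in $W_1$ as $t\to\infty$. Its limit $(p^*,q^*)$ is stationary, by continuous dependence on the initial laws. Therefore $p^*$ is invariant for the Langevin diffusion with potential
\[
\Psi(x)=\int\big(K(x,y)-K(0,y)\big)\,q^*(dy).
\]
By Assumption \ref{as:K}, $\nabla\Psi$ is Lipschitz and $\Psi$ grows quadratically. The only invariant law of such a diffusion is the Gibbs measure proportional to $e^{-\beta\Psi}$. The same reasoning applies to $q^*$. Both measures have Gaussian tails, so the integrals in \eqref{eq:mne} converge and \eqref{eq:mne} holds. By \eqref{eq:main}, no other stationary solution has finite first moments.

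\end{document}
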